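# Breakdown of Deepest Regression with Independent Blocks of Regressors and an Arbitrary Response

Claude

*Autonomous unpublished manuscript*

Van Aelst and Rousseeuw proved that the deepest regression has breakdown value $\frac13$ when the conditional median is linear. Without a model for the response, the known guarantee for $p$ coefficients is $1/(p+1)$. We show that what matters is the number of regressors that depend on each other. If the regressors put no mass on hyperplanes and split into independent blocks of size at most $k$, then the breakdown value exceeds $1/(4k+4)$ for every response and every $p$. The order $1/k$ is optimal. For elliptical regressors with no mass on hyperplanes we obtain the lower bound $\frac15$.

AMS subject classifications: 62F35, 62J05.
Key words and phrases: breakdown value, centerpoint, misspecification, regression depth.

## 1. INTRODUCTION

Consider a response $y$ and a vector $x\in\mathbb R^{p-1}$ of regressors, with joint distribution $H$ and $p\ge2$. We call the law of $x$ the *design*, and say that it is *nondegenerate* if it gives zero mass to every hyperplane of $\mathbb R^{p-1}$. Write $w=(x^t,1)^t$, and let $r_\theta=y-\theta^tw$ be the residual of a fit $\theta\in\mathbb R^p$. The following notion is due to Rousseeuw and Hubert [10].

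**Definition 1.** For $v\in\mathbb R^p$ put $f_H(\theta,v)=H(r_\theta\,v^tw\ge0)$. The regression depth of $\theta$ and the maximal depth of $H$ are
$$\operatorname{rdepth}(\theta,H)=\inf_{v\ne0}f_H(\theta,v),\qquad D(H)=\sup_\theta\operatorname{rdepth}(\theta,H).$$
The deepest regression $T^*(H)$ is a fit that attains $D(H)$.

We use the same notation for finite measures. Zero residuals are counted, as in [10]. The version with strict inequalities in [13] gives the same depth whenever $H$ has a density.

Van Aelst and Rousseeuw [13] studied $T^*$ on the class $\mathscr H$ of distributions with a positive density and a conditional median that is linear in $w$. Their Theorem 2 gives the breakdown value $\varepsilon^*(T^*,H)=\frac13$ for $H\in\mathscr H$. Later results on the maximum bias [1] and on error rates under contamination [6] also assume a linear model for the good data.

A linear fit is often only an approximation, and then much less is known. Amenta *et al.* [2] and Mizera [8] proved the conjecture of Rousseeuw and Hubert that $D(H)\ge1/(p+1)$; see [12] for further proofs. For nondegenerate designs this yields $\varepsilon^*\ge1/(p+1)$ [8, 14]. The breakdown value can also be bounded below in terms of $D(H)$ [8, 15], but this helps only when $D(H)$ is known to be large. These results leave open whether a misspecified regression on many variables can be destroyed by a vanishing fraction of outliers. We exclude this for the following designs.

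**Definition 2.** A design has *block size at most $k$* if an invertible affine map takes $x$ to a vector $(x^{(1)},\dots,x^{(g)})$ whose blocks $x^{(j)}$ have dimension at most $k$ and satisfy one of these conditions:

(i) the blocks are independent;

(ii) their joint law is unchanged when any one block is multiplied by $-1$.

Independent regressors have block size 1, however skewed or heavy-tailed they are. So do their invertible linear mixtures and, by (ii), all elliptical designs. An additive model with $k$ basis functions for each of $g$ independent variables has block size at most $k$, whereas $p=gk+1$. Every design has block size at most $p-1$.

Our main result is that for a nondegenerate design of block size at most $k$,
$$\varepsilon^*(T^*,H)>\frac1{4(k+1)}\tag{1}$$
for every $p$ and every conditional distribution of $y$ given $x$. This improves on $1/(p+1)$ as soon as $p\ge4k+3$. With 98 independent continuous regressors, for example, the guarantee rises from 1% to more than 12.5%.

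Section 2 bounds the maximal depth from below. In Section 3 we deduce (1), show that its order in $k$ is optimal, and show that for $p\ge5$ no nondegenerate design keeps the value $\frac13$ for all responses. Section 4 treats finite samples, and Section 5 lists what remains open. Two constructions are deferred to the Appendix.

## 2. MAXIMAL DEPTH

By Fatou's lemma, $f_H$ is upper semicontinuous in $(\theta,v)$. Hence $\operatorname{rdepth}(\theta,H)$ is upper semicontinuous in $\theta$, and the infimum that defines it may be restricted to any dense set of directions. Put
$$\tau(H)=\sup_{u\neq0}H(u^tw=0),$$
so that the design is nondegenerate exactly when $\tau(H)=0$.

**Lemma 1.** *For any random vector $w$ and any real random variable $\xi$,*
$$\limsup_{\|\theta\|\to\infty}\Pr(|\theta^tw|\le\xi)\le\sup_{u\ne0}\Pr(u^tw=0).$$
*In particular, $\limsup_{\|\theta\|\to\infty}f_H(\theta,\theta)\le\tau(H)$.*

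*Proof.* Take a sequence $\theta_j$ along which the upper limit is attained and $\theta_j/\|\theta_j\|\to u$. If $|\theta_j^tw|\le\xi$ for infinitely many $j$, then $u^tw=0$. Fatou's lemma gives the first claim. The second follows because $r_\theta\,\theta^tw\ge0$ implies $|\theta^tw|\le|y|$. ∎

If all fits are shallow, then each $\theta$ has a direction $v$ with small $f_H(\theta,v)$. The next lemma finds one fit at which such directions surround the origin in several groups of coordinates simultaneously. Topological arguments for regression depth go back to [2, 8]. We combine one with the centerpoint construction of Rado [9], applied to the directions within each group.

**Lemma 2.** *Partition $\{1,\dots,p\}$ into groups of size at most $k$. Let $\Psi$ be a continuous map from the unit sphere of $\mathbb R^p$ to $\mathbb R^p$ such that $\Psi(u)\ne-tu$ for all $u$ and all $t\ge0$. Write $\Psi_J$ for its coordinates in the group $J$. If $\alpha>\max\{D(H),\tau(H)\}$, then there are a fit $\theta$, finitely many unit vectors $v_i$ with $f_H(\theta,v_i)<\alpha$, and weights $\lambda_i>0$ with sum 1, such that*
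$$\sum_{i:\ a^t\Psi_J(v_i)>0}\lambda_i\le\frac k{k+1}\qquad\text{for every group }J\text{ and every }a\in\mathbb R^J.\tag{2}$$

*Proof.* By compactness there is $\rho>0$ such that, for every unit vector $u$, the distance from $\Psi(u)$ to the ray $\{-tu:t\ge0\}$ is at least $\rho$. By Lemma 1 there is a ball $B=\{\|\theta\|\le R\}$ with $f_H(\theta,\theta/R)<\alpha$ on its boundary.

For each $\theta_0\in B$ choose a unit vector $v$ with $f_H(\theta_0,v)<\alpha$, taking $v=\theta_0/R$ when $\theta_0\in\partial B$. Then choose a relatively open neighborhood $U$ of $\theta_0$ on which $f_H(\cdot,v)<\alpha$ and such that
$$\|\Psi(v)-\Psi(\theta/R)\|<\rho/p\qquad\text{for all }\theta\in U\cap\partial B.\tag{3}$$
For an interior point $\theta_0$ we simply let $U$ miss $\partial B$. Take a finite subcover $U_i$, with vectors $v_i$, and a continuous partition of unity $\lambda_i(\theta)$ subordinate to it.

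Call an index set $I$ *heavy at $\theta$* if $\sum_{i\in I}\lambda_i(\theta)>k/(k+1)$. Define
$$C_J(\theta)=\bigcap_{I\text{ heavy at }\theta}\operatorname{conv}\{\Psi_J(v_i):i\in I\},\qquad C(\theta)=\prod_JC_J(\theta)\subset\mathbb R^p.$$
Any $k+1$ heavy sets share an index, so $C_J(\theta)$ is nonempty by Helly's theorem. The sets $C(\theta)$ are convex and compact, and they all lie in a fixed closed ball $K$. A set that is heavy at $\theta$ remains heavy near $\theta$, so $C$ has a closed graph.

Let $\pi$ be the nearest-point projection onto $B$. By Kakutani's theorem [7], the map $(\theta,z)\mapsto\{\pi(\theta-z)\}\times C(\theta)$ on $B\times K$ has a fixed point. Thus $z\in C(\theta)$ and $\theta=\pi(\theta-z)$.

Suppose that $\theta\in\partial B$. Then $z=-t\theta$ for some $t\ge0$. On the other hand, $\{i:\lambda_i(\theta)>0\}$ is heavy, so (3) gives $\|z_J-\Psi_J(\theta/R)\|<\rho/p$ for each $J$. Hence $\|z-\Psi(\theta/R)\|<\rho$, contrary to the choice of $\rho$.

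Therefore $\theta$ is an interior point and $z=0$. The convex hull of the points $\Psi_J(v_i)$ with $a^t\Psi_J(v_i)>0$ does not contain $0$, so their index set is not heavy. This is (2). Finally, discard the indices with $\lambda_i(\theta)=0$. ∎

Write $s_v(x)=\operatorname{sgn}(v^tw)$, with $\operatorname{sgn}0=0$, and put $\Gamma_P(u,v)=E_P[s_us_v]$ for a design $P$. We now show that (2) forces cancellation among the functions $s_{v_i}$, by an amount that does not depend on the number of blocks.

**Lemma 3.** *Let $P$ be a nondegenerate design under which $x=(x^{(1)},\dots,x^{(g)})$ satisfies (i) or (ii), with blocks of dimension at most $k$. Take as groups the $g$ blocks and the intercept coordinate $\{p\}$. In case (i) let $\Psi(v)$ be $v$ with its last coordinate replaced by $E_Ps_v$. In case (ii) let $\Psi(v)=v$. Then $\Psi$ satisfies the assumptions of Lemma 2, and (2) implies that $F=\sum_i\lambda_is_{v_i}$ satisfies*
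$$E_PF^2\le\frac k{k+1}.$$

*Proof.* Put $\gamma=k/(k+1)$. Suppose that real numbers $z_i$ are such that the positive ones have total weight at most $\gamma$, and so do the negative ones. Then
$$\Big(\sum_i\lambda_iz_i\Big)^2\le\gamma\sum_i\lambda_iz_i^2.\tag{4}$$
To see this, keep only the terms that have the sign of the sum and apply the Cauchy–Schwarz inequality.

Consider case (i). The map $\Psi$ is continuous because $P$ is nondegenerate. If $\Psi(u)=-tu$ with $t\ge0$, then the first $p-1$ coordinates of $u$ vanish. But then $\Psi(u)=u$, a contradiction.

We decompose the variance by resampling one block at a time, as in the usual proof of the Efron–Stein inequality [5]. Let $\tilde x$ be an independent copy of $x$. For a bounded function $\varphi(x)$ put $\varphi_j=E[\varphi\mid x^{(1)},\dots,x^{(j)}]$ and
$$\partial_j\varphi=\varphi_j(x^{(1)},\dots,x^{(j-1)},x^{(j)})-\varphi_j(x^{(1)},\dots,x^{(j-1)},\tilde x^{(j)}).$$
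The martingale increments $\varphi_j-\varphi_{j-1}$ are orthogonal, and independence gives $E(\partial_j\varphi)^2=2E(\varphi_j-\varphi_{j-1})^2$. Hence
$$E\varphi^2=(E\varphi)^2+\tfrac12\sum_{j=1}^gE(\partial_j\varphi)^2.\tag{5}$$

Let $v^{(j)}$ be the part of $v$ that belongs to block $j$. By independence, $(s_v)_j$ is a nondecreasing function of $\sum_{l\le j}(v^{(l)})^tx^{(l)}$. So whenever $\partial_js_v$ is nonzero, it has the sign of $(v^{(j)})^t(x^{(j)}-\tilde x^{(j)})$. Fix $x$ and $\tilde x$, and apply (2) with $a=\pm(x^{(j)}-\tilde x^{(j)})$. By (4),
$$(\partial_jF)^2\le\gamma\sum_i\lambda_i(\partial_js_{v_i})^2.$$
Applying (2) to the group $\{p\}$ with $a=\pm1$ gives in the same way
$$(EF)^2\le\gamma\sum_i\lambda_i(Es_{v_i})^2.$$
Substituting these bounds in (5), we obtain $EF^2\le\gamma\sum_i\lambda_iEs_{v_i}^2\le\gamma$.

In case (ii) the assumptions on $\Psi$ are obvious. We may write $x^{(j)}=\sigma_j\xi^{(j)}$, where $\xi$ has law $P$ and the $\sigma_j$ are independent fair signs, independent of $\xi$. Given $\xi$, the blocks are independent and $v^tw$ is symmetric about the last coordinate of $v$. So $E[s_v\mid\xi]$, when nonzero, has the sign of that coordinate. The preceding argument therefore applies conditionally on $\xi$ and gives $E[F^2\mid\xi]\le\gamma$. ∎

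A design is *elliptical* if it is an invertible affine image of an orthogonally invariant law. For such designs it is enough to look at two directions, and the resulting constant is better.

**Lemma 4.** *Let $P$ be nondegenerate and orthogonally invariant. If the convex hull of finitely many nonzero vectors $v_i$ contains $0$, then $\Gamma_P(v_i,v_j)\le0$ for some $i$ and $j$.*

*Proof.* Split each vector into its slope part and its intercept, $v=(\beta,b)$. We first show that for nonzero $v=(\beta,b)$ and $v'=(\beta',b')$,
$$b\ge0,\quad b'\ge0,\quad\beta^t\beta'\ge0\quad\Longrightarrow\quad\Gamma_P(v,v')\ge0.\tag{6}$$
We must show that the symmetric difference of $A=\{s_v<0\}$ and $A'=\{s_{v'}<0\}$ has mass at most $\frac12$. Each of these sets has mass at most $\frac12$. If $p=2$, or if one of $\beta,\beta'$ is zero, the sets are nested and we are done.

Otherwise project $x$ on a plane containing $\beta$ and $\beta'$, and condition on the length of the projection. The projection is then uniform on a circle. On this circle $A$ and $A'$ are possibly empty arcs of mass at most $\frac12$, with midpoints at most a quarter turn apart. If they are nested, their symmetric difference has mass at most $\frac12$. If not, its length is at most twice the distance between the midpoints, which gives the same bound. This proves (6).

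After discarding some vectors we have $\sum_i\mu_i(\beta_i,b_i)=0$ with all $\mu_i>0$. If every $b_i$ is zero, then $\beta_1^t\beta_j\le0$ for some $j$. Otherwise $I=\{i:b_i\ge0\}$ and its complement are both nonempty, and
$$\sum_{i\in I}\sum_{j\notin I}\mu_i\mu_j\beta_i^t\beta_j=-\Big\|\sum_{i\in I}\mu_i\beta_i\Big\|^2\le0.$$
In both cases some pair has $b_i\ge0\ge b_j$ and $\beta_i^t\beta_j\le0$. Apply (6) to $v_i$ and $-v_j$. ∎

To cover samples as well, we allow the design of $H$ to differ from $P$. Let $\Gamma_H$ refer to the design of $H$, and put
$$\Delta(H,P)=\sup_{u,v}|\Gamma_H(u,v)-\Gamma_P(u,v)|.$$
Taking $u=v$ shows that $\tau(H)\le\Delta(H,P)$ when $P$ is nondegenerate. Also put
$$d_k=\frac12\left(1-\sqrt{\frac k{k+1}}\right)=\frac1{2(k+1)+2\sqrt{k(k+1)}}>\frac1{4k+3}.\tag{7}$$

**THEOREM 1.** *Let $P$ be a nondegenerate design. Suppose that either $P$ has block size at most $k$ and $d=d_k$, or $P$ is elliptical and $d=\frac14$. Then every distribution $H$ on $\mathbb R^p$ satisfies*
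$$D(H)\ge d-2\Delta(H,P).$$
*In particular, $D(H)\ge d$ for every $H$ with design $P$.*

*Proof.* An invertible affine transformation of $x$, applied to both $H$ and $P$, changes neither $D(H)$ nor $\Delta=\Delta(H,P)$. So we may assume that $P$ is as in Lemma 3 or Lemma 4. Suppose that $D(H)<d-2\Delta$. Then $\Delta<d/2$, and $\alpha=d-\Delta$ exceeds both $D(H)$ and $\tau(H)$.

In the first case take $\theta$, $v_i$, $\lambda_i$ and $F$ from Lemmas 2 and 3. For each $i$ we have $s_{v_i}=-\operatorname{sgn}r_\theta\ne0$ outside a set of $H$-mass less than $\alpha$. Therefore, with $\gamma=k/(k+1)\geq\frac12$,
$$1-2\alpha<E_H[-F\operatorname{sgn}r_\theta]\le(E_HF^2)^{1/2}\le(\gamma+\Delta)^{1/2}\le\sqrt\gamma+\Delta.$$
Here we used $E_HF^2=\sum_{i,j}\lambda_i\lambda_j\Gamma_H(v_i,v_j)\le E_PF^2+\Delta$. But $1-2\alpha=\sqrt\gamma+2\Delta$, a contradiction.

In the elliptical case apply Lemma 2 with $\Psi(v)=v$ and a single group of size $p$. By (2), the $v_i$ do not all lie in an open halfspace whose boundary passes through the origin. So their convex hull contains $0$, and Lemma 4 gives a pair with $\Gamma_H(v_i,v_j)\le\Delta$. However, $s_{v_i}s_{v_j}=1$ outside a set of mass less than $2\alpha$. Thus $\Gamma_H(v_i,v_j)>1-4\alpha=4\Delta$, again a contradiction. ∎

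The constant $\frac14$ cannot be raised for the class of elliptical designs. Take $p=3$, $x=(\cos t,\sin t)^t$ and $y=\cos2t$, with $t$ uniform on $[0,2\pi]$. Every residual changes sign at most four times around the circle. If it does so four times, reverse its sign on the shortest of the four arcs. The resulting pattern has at most two sign changes, so it equals $-s_v$ almost everywhere for some $v$. Hence $D(H)\le\frac14$.

## 3. BREAKDOWN VALUE

We say that $T^*$ *resists* the fraction $\varepsilon$ at $H$ if there is a ball with the following property: for every distribution $G$, the mixture $(1-\varepsilon)H+\varepsilon G$ has a deepest fit, and all its deepest fits lie in that ball. The breakdown value $\varepsilon^*(T^*,H)$ is the infimum of the fractions that are not resisted. In our upper bounds *no* deepest fit stays in the ball, so the results do not depend on which maximizer is selected.

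It is convenient to work with the measure $H+cG$, which corresponds to $\varepsilon=c/(1+c)$. The next lemma is the standard argument of Donoho and Gasko [4]; for regression see [8, 13, 15].

**Lemma 5.** *If $0\le c<D(H)-\tau(H)$, then $T^*$ resists $c/(1+c)$ at $H$.*

*Proof.* Choose $\eta>0$ with $\tau(H)+\eta+c<D(H)$. By Lemma 1 there is a closed ball outside which $f_H(\theta,\theta)\le\tau(H)+\eta$. For every $G$ and every $\theta$ outside this ball,
$$\operatorname{rdepth}(\theta,H+cG)\le\tau(H)+\eta+c<D(H)\le D(H+cG).$$
By upper semicontinuity the maximal depth is attained in the ball. ∎

For upper bounds we place the contamination on a vertical hyperplane and then tilt it slightly. Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$.

**Lemma 6.** *Let $c>0$. Suppose that for every $R$ there is a distribution $G$ concentrated on $\{x_1=0\}$ with $\operatorname{rdepth}(\theta,H+cG)<c$ for all $\|\theta\|\le R$. Then $\varepsilon^*(T^*,H)\le c/(1+c)$.*

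*Proof.* Fix $R$ and $G$, and obtain $G_N$ from $G$ by replacing $x_1$ by $y/N$. Then $G_N$ is concentrated on the fit $Ne_1$, so $D(H+cG_N)\ge c$.

Suppose that for arbitrarily large $N$ there is $\theta_N$ with $\|\theta_N\|\le R$ and $\operatorname{rdepth}(\theta_N,H+cG_N)\ge c$. Pass to a subsequence with $\theta_N\to\theta$, and choose $v\neq0$ with $f_{H+cG}(\theta,v)<c$. Fatou's lemma gives $\limsup_Nf_{H+cG_N}(\theta_N,v)<c$, a contradiction. So for large $N$ no deepest fit of $H+cG_N$ has norm at most $R$. ∎

**PROPOSITION 1.** *If $H$ gives zero mass to every hyperplane of $\mathbb R^p$, then*
$$\frac{D(H)}{1+D(H)}\le\varepsilon^*(T^*,H)\le\min\left\{\frac13,\ \frac{2D(H)}{1+2D(H)}\right\}.$$

*Proof.* The lower bound is Lemma 5. For the upper bounds fix $R$ and let $\|\theta\|\le R$.

First let $G$ be the point mass at $(x,y)=(0,R+1)$. Since $f_H(\theta,e_1)+f_H(\theta,-e_1)=1$, one of $v=\pm e_1$ has $f_H(\theta,v)\le\frac12$. For $\delta>0$ we have $f_G(\theta,v-\delta e_p)=0$. Letting $\delta\downarrow0$ gives $\operatorname{rdepth}(\theta,H+cG)\le\frac12$. So Lemma 6 applies to every $c>\frac12$.

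Next let $G$ put mass $\frac12$ on each of the points $(0,\pm(R+1))$. Then $f_G(\theta,v)=\frac12$ for the dense set of $v$ whose last coordinate is nonzero. Hence $\operatorname{rdepth}(\theta,H+cG)\le D(H)+c/2$, and Lemma 6 applies to every $c>2D(H)$. ∎

For $H\in\mathscr H$ we have $D(H)=\frac12$, and the two bounds meet at the value $\frac13$ of [13]. Our main theorem requires no assumption on the response.

**THEOREM 2.** *Let $p\ge2$, and let $H$ be any distribution on $\mathbb R^p$ with a nondegenerate design.*

(a) *If the design has block size at most $k$, then*
$$\varepsilon^*(T^*,H)\ge\frac1{2k+3+2\sqrt{k(k+1)}}>\frac1{4(k+1)}.$$

(b) *If the design is elliptical, then $\varepsilon^*(T^*,H)\ge\frac15$.*

*Proof.* We have $\tau(H)=0$, and $D(H)\ge d$ by Theorem 1. Lemma 5 gives $\varepsilon^*\ge1/(1+1/d)$. Insert (7) for part (a) and $d=\frac14$ for part (b). ∎

For independent continuous regressors the bound in (a) is $1/(5+2\sqrt2)>0.127$. When $H$ has a density, Theorem 2 also applies to any maximizer of the depth with strict inequalities used in [13]. Indeed, at $H+cG$ that depth lies between $\operatorname{rdepth}(\theta,H)$ and $\operatorname{rdepth}(\theta,H+cG)$, which is all that is needed to confine its maximizers in Lemma 5.

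The next theorem limits how far these bounds can be improved.

**THEOREM 3.** *Let $\eta>0$.*

(a) *For every $k\ge1$ and every $p\ge k+1$ there is a distribution $H$ on $\mathbb R^p$, with a nondegenerate design made of independent blocks of size at most $k$, such that*
$$\varepsilon^*(T^*,H)\le\frac2{k+4}+\eta.$$

(b) *For every $p\ge3$ and every nondegenerate design there is a distribution $H$ with that design, and with $y$ conditionally gaussian of variance 1, such that*
$$\varepsilon^*(T^*,H)\le\frac{p-1}{4p-7}+\eta.$$

Both constructions are in the Appendix. By Theorems 2(a) and 3(a), the worst breakdown value over nondegenerate designs of block size at most $k$ lies between $1/(4k+4)$ and $2/(k+4)$ in every dimension $p>k$. The fraction in (b) is less than $\frac13$ for $p\ge5$ and tends to $\frac14$. Thus no choice of nondegenerate design can replace the linearity assumption of [13] and keep the constant $\frac13$ in those dimensions.

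## 4. FINITE SAMPLES

The quantity $\Delta(H,P)$ involves only the regressors. The sample version of Theorem 2 therefore holds for all response vectors at once, including those chosen after the regressors have been seen.

**COROLLARY 1.** *There is an absolute constant $C$ with the following property. Let $P$ and $d$ be as in Theorem 1, let $x_1,\dots,x_n$ be i.i.d. with law $P$, and put $\delta=C\sqrt{(p+t)/n}$ for some $t>0$. With probability at least $1-e^{-t}$, the following hold for all $y_1,\dots,y_n$ simultaneously.*

(a) *The empirical distribution $H_n$ of the points $(x_i,y_i)$ has $D(H_n)\ge d-\delta$.*

(b) *The deepest fits remain bounded when fewer than $n(d-\delta)$ arbitrary points are added.*

(c) *They remain bounded when fewer than $n(d-\delta)/2$ points are replaced by arbitrary ones.*

*Proof.* We have $\Gamma_P(u,v)=P(s_us_v=1)-P(s_us_{-v}=1)$. Each of these sets is a union of two intersections of two halfspaces, so they form a class of Vapnik–Chervonenkis dimension $O(p)$. For a class of dimension $V$, the largest deviation between empirical and true probabilities is at most an absolute constant times $\sqrt{(V+t)/n}$, with probability at least $1-e^{-t}$ [3, Chapters 2–4]. So we can choose $C$ such that $3\Delta(H_n,P)\le\delta$ with that probability.

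On this event Theorem 1 gives $D(H_n)-\tau(H_n)\ge d-\delta$ for all responses. This proves (a), and (b) follows from Lemma 5. Replacing $m$ points changes each $f_{H_n}(\theta,v)$ by at most $m/n$. The maximal depth is then at least $D(H_n)-m/n$. By Lemma 1, for any $\eta>0$ the fits outside a fixed ball have depth at most $\tau(H_n)+\eta+m/n$. Taking $\eta$ small gives (c). ∎

## 5. CONCLUSIONS

The deepest regression does not need a correct linear model in order to stay robust in high dimensions. For nondegenerate designs with independent blocks of size at most $k$, its worst breakdown value over all such designs and all responses is of exact order $1/k$, whatever the number of blocks. No moment condition is involved.

We have not determined the best constants. As $p\to\infty$, our bounds place the worst breakdown value between $0.127$ and $\frac14$ for independent continuous regressors, and between $\frac15$ and $\frac14$ for nondegenerate elliptical ones.

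## APPENDIX

Both parts of Theorem 3 use the moment curve, the classical example of small maximal depth [10, 11], in the following form.

**Lemma 7.** *Let $t$ be uniform on $[0,1]$, and let $Q$ be a real polynomial of degree $m\ge1$. Then $Q$ has a real factor $h$ of degree 1 or 2 with $\Pr(h(t)\le0)\le1/(m+1)$.*

*Proof.* If $Q$ has a nonreal root, or a real root outside $(0,1)$, then the corresponding real factor can be taken positive on $(0,1)$. Otherwise the roots $t_1\le\dots\le t_m$ cut $[0,1]$ into $m+1$ intervals. The shortest of them is the set where $h\le0$, for $h$ equal to $t-t_1$, to $t_m-t$, or to some $(t-t_i)(t-t_{i+1})$. ∎

*Proof of Theorem 3.* In both parts $\zeta>0$ is arbitrary, and it is taken small at the end.

(a) Put $m=p-1-k$. Let $t,U_1,\dots,U_m$ be independent and uniform on $[0,1]$, and define
$$x=(t,t^2,\dots,t^k,\ e^{LU_1},\dots,e^{LU_m})^t,\qquad y=t^{k+1},$$
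where $L>0$ is chosen below. The design consists of independent blocks of size at most $k$, and $H$ gives zero mass to every hyperplane.

By Lemma 1 applied to $(t^2,t,1)$, there is $\delta\in(0,1)$ such that $\Pr(|h(t)|<\delta)\le\zeta$ for all polynomials $h$ of degree at most 2 with $\max_{[0,1]}|h|=1$. We claim that for large $L$, every sum $S=\sum_ja_je^{LU_j}$ satisfies
$$\Pr(s\le|S|\le s/\delta)\le\zeta\qquad\text{for all }s>0.\tag{8}$$
This is trivial if $S$ has no nonzero term. Otherwise the logarithms of the absolute values of its nonzero terms are independent, with densities at most $1/L$. Except with probability at most $m^2\log(2m)/L$, any two of them differ by more than $\log(2m)$. In that case the term $T$ of largest absolute value satisfies $|S-T|\le|T|/2$, and the event in (8) forces $2s/3\le|T|\le2s/\delta$. The probability that some term falls in this range is at most $m\log(3/\delta)/L$. This proves (8).

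Now fix $\theta$. Its residual has the form $r_\theta=Q(t)-S$, where $Q$ is monic of degree $k+1$ and $S$ is a sum as above. Take the factor $h$ of $Q$ from Lemma 7, scaled so that $\max_{[0,1]}|h|=1$. Since $Q/h$ is a nonzero polynomial of degree at most $k$, there is $v\ne0$ with $v^tw=S-(Q/h)(t)$.

We have $r_\theta\,v^tw\ge0$ only if $S$ lies between $Q(t)$ and $(Q/h)(t)$. When $h(t)\ge\delta$, this implies $|Q(t)|\le|S|\le|Q(t)|/\delta$. Since $Q(t)\ne0$ almost surely and $S$ is independent of $t$, (8) gives
$$f_H(\theta,v)\le\Pr(h(t)<\delta)+\zeta\le\frac1{k+2}+2\zeta.$$
Thus $D(H)\le1/(k+2)+2\zeta$. The upper bound of Proposition 1 proves (a).

(b) Put $m=p-2$. Write vectors of $\mathbb R^p$ as $\theta=(\theta',\theta'')$, with $\theta'\in\mathbb R^2$ and $\theta''\in\mathbb R^m$.

*The contamination.* Let $G$ be given by
$$w'=0,\qquad w''=(t^{m-1},\dots,t,1)^t,\qquad y=t^m,$$
with $t$ uniform on $[0,1]$. Then $G$ is concentrated on $\{x_1=0\}$, and $f_G(\theta,v)$ depends only on $\theta''$ and $v''$. We claim that there is a constant $K$ such that every $\theta''$ admits a vector $v''\ne0$ with
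$$f_G(\theta,v)\le\frac1{p-1},\qquad\|v''-\theta''\|\le K.\tag{9}$$
By Lemma 1, the choice $v''=\theta''$ works when $\|\theta''\|$ exceeds some $K_0>0$. For the other $\theta''$, apply Lemma 7 to the residual polynomial $Q$, which has degree $m$. Let $v''$ be the coefficient vector of $-Q/h$, scaled to unit length. Up to a null set, $r_\theta\,v^tw\ge0$ only where $h\le0$. This proves (9) with $K=K_0+1$.

*The response.* Let $x$ follow the given design, and let $Z$ be an independent standard gaussian variable. Put $a=e_1$ and $b=e_1\cos\phi+e_2\sin\phi$. The mass of $A=\{s_a=s_b\}$ moves continuously from 1 to 0 as $\phi$ goes from 0 to $\pi$. Choose $\phi$ so that this mass is $\frac13$. By Lemma 1 there is $L$ with
$$\Pr(|\theta^tw|\le|Z|+K\|w\|)\le\zeta\qquad\text{whenever }\|\theta\|>L.\tag{10}$$
Then choose $M$ with $\Pr(|Z|+L\|w\|\ge M)\le\zeta$. Let $H$ be the law of $(x,y)$, where
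$$y=Z-M\,s_a(x)\,1_A(x).$$

*The depth of $H+cG$.* Fix $\theta$ and take $v''$ from (9).

Suppose first that $\|\theta\|\le L$. On $A$ we have $r_\theta s_a=r_\theta s_b<0$, apart from an event of probability at most $\zeta$. Outside $A$, almost surely exactly one of $r_\theta s_a$ and $r_\theta s_b$ is nonnegative. Hence $f_H(\theta,a)+f_H(\theta,b)\le\frac23+2\zeta$, and some $u\in\{a,b\}$ has $f_H(\theta,u)\le\frac13+\zeta$. For every $\delta>0$, the direction $u+\delta(0,v'')$ has $f_G\le1/(p-1)$. Letting $\delta\downarrow0$ gives
$$\operatorname{rdepth}(\theta,H+cG)\le\frac13+\zeta+\frac c{p-1}.\tag{11}$$

Suppose next that $\|\theta\|>L$, and take $v=(\theta',v'')$. Then $|v^tw-\theta^tw|\le K\|w\|$. Outside $A$ and outside the event in (10), the numbers $r_\theta=Z-\theta^tw$ and $v^tw$ have strictly opposite signs. So $f_H(\theta,v)\le\frac13+\zeta$, and (11) holds again.

The right side of (11) is less than $c$ whenever $c>(\frac13+\zeta)(p-1)/(p-2)$, and Lemma 6 then gives $\varepsilon^*(T^*,H)\le c/(1+c)$. At $c=(p-1)/(3p-6)$ this ratio equals $(p-1)/(4p-7)$. Taking $\zeta$ small proves (b). ∎

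## REFERENCES

1. J. Adrover, R. Maronna, and V. Yohai, Relationships between maximum depth and projection regression estimates, *J. Statist. Plann. Inference* **105** (2002), 363–375.
2. N. Amenta, M. Bern, D. Eppstein, and S.-H. Teng, Regression depth and center points, *Discrete Comput. Geom.* **23** (2000), 305–323.
3. L. Devroye and G. Lugosi, "Combinatorial Methods in Density Estimation," Springer, New York, 2001.
4. D. L. Donoho and M. Gasko, Breakdown properties of location estimates based on halfspace depth and projected outlyingness, *Ann. Statist.* **20** (1992), 1803–1827.
5. B. Efron and C. Stein, The jackknife estimate of variance, *Ann. Statist.* **9** (1981), 586–596.
6. C. Gao, Robust regression via multivariate regression depth, *Bernoulli* **26** (2020), 1139–1170.
7. S. Kakutani, A generalization of Brouwer's fixed point theorem, *Duke Math. J.* **8** (1941), 457–459.
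8. I. Mizera, On depth and deep points: A calculus, *Ann. Statist.* **30** (2002), 1681–1736.
9. R. Rado, A theorem on general measure, *J. London Math. Soc.* **21** (1946), 291–300.
10. P. J. Rousseeuw and M. Hubert, Regression depth, *J. Amer. Statist. Assoc.* **94** (1999), 388–402.
11. P. J. Rousseeuw and M. Hubert, Depth in an arrangement of hyperplanes, *Discrete Comput. Geom.* **22** (1999), 167–176.
12. P. Schnider and P. Soberón, Combinatorial depth measures for hyperplane arrangements, arXiv:2302.07768, 2023.
13. S. Van Aelst and P. J. Rousseeuw, Robustness of deepest regression, *J. Multivariate Anal.* **73** (2000), 82–106.
14. S. Van Aelst, P. J. Rousseeuw, M. Hubert, and A. Struyf, The deepest regression method, *J. Multivariate Anal.* **81** (2002), 138–166.
15. Y. Zuo, Non-asymptotic robustness analysis of regression depth median, arXiv:2009.00646, 2020.
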